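\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Two Thresholds of the SAIS Epidemic: Global Mean-Field Dynamics and Extinction Times of the Exact Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Susceptible-Alert-Infected-Susceptible (SAIS) model, contact with infected neighbors can make an individual alert, which lowers its infection rate. Sahneh and Scoglio found two epidemic thresholds in the mean-field approximation of this model, the second by a local analysis. We prove that both are thresholds of the exact Markov process. With identical nodes and fixed rates relative to the spectral radius, the worst-case mean extinction time over connected undirected graphs on $N$ nodes is $\Theta(\log N)$ below the first threshold, $\Theta(N/\log N)$ strictly between the two, and $e^{\Theta(N)}$ above the second. The second threshold is also sharp along every sequence of graphs whose spectral radius is comparable to the maximum degree and grows faster than $\log N$. For the mean-field equations we make the analysis global, on every strongly connected weighted digraph with positive node-dependent rates. Every solution converges to an equilibrium. The infection dies out up to and including the second threshold. Above it, every outbreak that starts without alert individuals converges exponentially to the endemic equilibrium.
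\end{abstract}

\section{Introduction}

People who see infection around them take precautions, and these precautions change the course of an epidemic \cite{Funk}. A basic question is whether such a response can remove a disease that would otherwise be endemic. On a contact network the question is difficult for two reasons. More infection produces more caution, so the usual monotonicity arguments fail. Moreover, the states of neighbors are correlated, so conclusions drawn from deterministic approximations need not hold for the underlying random process.

Without a behavioral response, the picture is well understood. Lajmanovich and Yorke \cite{LY} determined the global dynamics of the deterministic SIS model, which Van Mieghem \emph{et al.} \cite{VM} later derived as a mean-field approximation on a graph. Its threshold for the ratio $\tau=\beta_0/\delta$ of infection rate to curing rate is $\tau_c^1=1/\rho$, where $\rho$ is the spectral radius of the graph. Ganesh \emph{et al.} \cite{GMT} showed that below this threshold the exact SIS process on $N$ nodes dies out in time $O(\log N)$.

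Sahneh and Scoglio \cite{SS} introduced the SAIS model. A susceptible node becomes alert at rate $\kappa$ per infected neighbor, after which its infection rate is $\beta_a<\beta_0$. In the mean-field equations they found a second threshold
\begin{equation}\label{tau2}
\tau_c^2=\frac1\rho+\frac{\kappa}{\beta_a}\Big(\frac1\rho-\frac{\beta_a}{\delta}\Big).
\end{equation}
Their main theorem says that small infections die out if $\tau<\tau_c^2$. It rests on a center manifold analysis near a state in which every node is already alert with probability $\kappa/(\kappa+\beta_a)$. For $\tau>\tau_c^2$ they identified the endemic equilibrium, without proving convergence to it.

The second threshold was studied further by bifurcation methods in \cite{SCS}. Preciado \emph{et al.} \cite{PSS} stated the die-out condition for node-dependent rates; their argument excludes endemic equilibria but does not treat trajectories. Juher \emph{et al.} \cite{JKS} obtained the global phase portrait for regular graphs with uniform initial data, where the system is planar. They also showed that the second threshold disappears if alertness decays. For different models of adaptation, see \cite{PL} in the deterministic case and \cite{CSW} in the stochastic case. We know of no proof of global convergence for the SAIS equations on a general graph, and of no theorem that relates $\tau_c^2$ to the exact process.

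This paper makes two contributions.
\begin{enumerate}
\item For the mean-field equations on any strongly connected weighted digraph with positive node-dependent rates, every solution converges to an equilibrium. The infection dies out from every initial state if and only if the parameters are at or below the second threshold. Above it, we give an explicit set of initial states attracted by the endemic equilibrium. This set includes every outbreak that starts without alert nodes (Theorems \ref{thm:dieout} and \ref{thm:persist}).
\item For the exact process on undirected graphs with identical nodes, the two thresholds separate worst-case mean extinction times of order $\log N$, $N/\log N$ and $e^{\Theta(N)}$ (Theorem \ref{thm:three}). Here $\beta_0\rho/\delta$, $\beta_a\rho/\delta$ and $\kappa\rho/\delta$ are held fixed. The bound $O(N/\log N)$ below $\tau_c^2$ holds on every graph (Theorem \ref{thm:upper}). Above $\tau_c^2$, an infection seeded in a random positive fraction of the nodes survives for a superpolynomial time whenever the maximum degree is $O(\rho)$ and $\rho/\log N\to\infty$. On sufficiently good regular expanders it survives for an exponential time (Theorem \ref{thm:lower}).
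\end{enumerate}
Both parts use one affine change of variables. It yields a balance law that needs no independence assumption, and it makes the equations for the deviation from a fixed profile cooperative.

Section \ref{sec:pre} collects background, and Section \ref{sec:model} gives the model and the change of variables. Sections \ref{sec:mf} and \ref{sec:markov} treat the mean-field equations and the Markov process. Section \ref{sec:ex} contains examples.

\section{Preliminaries and Background}\label{sec:pre}

\subsection{Graphs and Nonnegative Matrices}

A contact network is a nonnegative $N\times N$ matrix $A=[a_{ij}]$, where $a_{ij}$ is the weight with which node $j$ exposes node $i$. Its spectral radius is $\rho=\rho(A)$. The network is strongly connected if $A$ is irreducible; for $N=1$ this means $a_{11}>0$. For a simple undirected graph, $A$ is the adjacency matrix, $d_i$ is the degree of $i$, and $\Delta=\max_i d_i\ge\rho$.

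Vector inequalities, including strict ones, are entrywise. We write $|x|=\sum_i|x_i|$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The letters $c,C$ denote positive constants that may change from line to line.

Given curing rates $D=\diag(\delta_i)$ and a vector $\sigma>0$, put
\[
\R(\sigma)=\rho\big(D^{-1}\diag(\sigma)A\big).
\]
If $A$ is irreducible, the Perron--Frobenius theorem shows that $\R$ is strictly increasing and that some $w>0$ satisfies
\begin{equation}\label{perron}
w^T\diag(\sigma)A=\R(\sigma)\,w^TD.
\end{equation}

\subsection{Comparison and Concentration}

A matrix is Metzler if its off-diagonal entries are nonnegative.

\begin{proposition}\label{prop:comp}
Let $M(t)$ be continuous and Metzler, and let $\dot\xi\le M(t)\xi$. If $\xi(0)\le0$, then $\xi(t)\le0$ for $t\ge0$. More generally, if $\xi(0)\le\zeta$ and $M(t)\zeta\le-\gamma(t)\zeta$ for a fixed vector $\zeta$ and a continuous function $\gamma$, then $\xi(t)\le e^{-\int_0^t\gamma}\zeta$.
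\end{proposition}

The first statement is the standard comparison principle \cite{Smith}. The second follows by applying it to $\xi-e^{-\int_0^t\gamma}\zeta$.

We use two standard tail bounds \cite{BLM}. If $Z$ is Poisson or a sum of independent indicators, then $\Pr[|Z-\E Z|\ge x]\le2\exp(-x^2/(2\E Z+x))$. If $Z=\sum_jZ_j$ with independent $Z_j\ge0$, then
\begin{equation}\label{lowertail}
\Pr[Z\le\E Z-x]\le\exp\Big(-\frac{x^2}{2\sum_j\E Z_j^2}\Big).
\end{equation}

\subsection{The SIS Endemic Equilibrium}

\begin{proposition}[\cite{LY}]\label{prop:LY}
Let $A$ be irreducible, $b>0$ and $\R(b)>1$. Then
\begin{equation}\label{sis}
b_i(1-p_i^*)(Ap^*)_i=\delta_ip_i^*,\qquad i=1,\dots,N,
\end{equation}
has exactly one nonzero solution in $[0,1]^N$, and it lies in $(0,1)^N$.
\end{proposition}

\section{Model Development}\label{sec:model}

The model is that of \cite{SS}. Each node is susceptible, alert or infected. Let $P_i$ and $Q_i$ be the indicators that $i$ is infected and alert, respectively, and let $Y=AP$. In the \emph{SAIS process}, node $i$ moves
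\begin{itemize}
\item from susceptible to infected at rate $\beta_0Y_i$,
\item from susceptible to alert at rate $\kappa Y_i$,
\item from alert to infected at rate $\beta_aY_i$,
\item from infected to susceptible at rate $\delta$.
\end{itemize}
Throughout, $0<\beta_a<\beta_0$ and $\kappa,\delta>0$. With $y=Ap$, the mean-field equations are
\begin{align}
\dot p_i&=\sigma_iy_i-\delta p_i,\qquad \sigma_i=\beta_0(1-p_i-q_i)+\beta_aq_i,\label{dp}\\
\dot q_i&=\kappa(1-p_i-q_i)y_i-\beta_aq_iy_i.\label{dq}
\end{align}
Solutions are taken in the invariant set $p,q\ge0$, $p+q\le\one$. Unless stated otherwise the four rates may depend on the node. We suppress that index: in a term belonging to node $i$, all rates and derived constants are those of node $i$.

Define
\[
k=\kappa+\beta_a,\qquad b=\frac{\beta_a(\beta_0+\kappa)}{k},\qquad m=\beta_0-b=\frac{\kappa(\beta_0-\beta_a)}{k}.
\]
The rate $b$ is called $\beta_{eq}$ in \cite{SS}, and $\beta_a<b<\beta_0$. Put
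\[
R_a=\R(\beta_a),\qquad R_{eq}=\R(b),\qquad R_0=\R(\beta_0).
\]
For identical nodes, $R_0-1$ has the sign of $\tau-\tau_c^1$, and $R_{eq}-1$ has the sign of $\tau-\tau_c^2$.

We replace $q_i$ by
\[
z_i=1-\frac{k}{\kappa}q_i\in\Big[-\frac{\beta_a}{\kappa},1\Big].
\]
Then $\sigma_i=b+mz_i-\beta_0p_i$, and (\ref{dp})--(\ref{dq}) become
\begin{align}
\dot p_i&=b(1-p_i)y_i-\delta p_i+my_i(z_i-p_i),\label{pz1}\\
\dot z_i&=ky_i(p_i-z_i).\label{pz2}
\end{align}
This is an SIS system with infection rate $b$, in which each $p_i$ exchanges mass with a reservoir $z_i$. We record two consequences, valid for any nonnegative $A$.

First, the exchange cancels in $u_i=p_i+(m/k)z_i$, which gives the balance law
\begin{equation}\label{balance}
\dot u_i=b(1-p_i)y_i-\delta p_i.
\end{equation}
The values of $u_i$ lie in an interval of length $\Lambda=1+m/\kappa=(\beta_0+\kappa)/k$.

Second, fix a reference vector $x\in[0,1]^N$, and put $\hat p=x-p$ and $\hat z=x-z$. Then
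\begin{equation}\label{dev}
\frac{d}{dt}\begin{bmatrix}\hat p_i\\ \hat z_i\end{bmatrix}
=y_i\begin{bmatrix}-\beta_0&m\\ k&-k\end{bmatrix}\begin{bmatrix}\hat p_i\\ \hat z_i\end{bmatrix}
+\begin{bmatrix}f_i-\delta\hat p_i\\0\end{bmatrix},
\qquad f_i=\delta x_i-b(1-x_i)y_i.
\end{equation}
The matrix in (\ref{dev}) is Metzler. With $\omega=1+b/(2m)$ and $\mu=\min\{b/2,\,k(1-1/\omega)\}>0$, it satisfies
\begin{equation}\label{omega}
\begin{bmatrix}-\beta_0&m\\ k&-k\end{bmatrix}\begin{bmatrix}1\\ \omega\end{bmatrix}\le-\mu\begin{bmatrix}1\\ \omega\end{bmatrix}.
\end{equation}

\section{Behavioral Study of the Mean-Field Model}\label{sec:mf}

Except in Section \ref{sec:tv}, $A$ is irreducible throughout this section. The condition $z(0)\ge0$ that appears below means $q_i(0)\le\kappa/(\kappa+\beta_a)$ for all $i$. It holds in particular if nobody is alert initially.

\subsection{Outbreaks of Finite Size}

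\begin{lemma}\label{lem:harnack}
If $p(0)\ne0$, then $p(t)>0$ for $t>0$. There is $c>0$ such that $p_i(t)\ge c|p(t)|$ and $y_i(t)\ge c|p(t)|$ for all $i$ and all $t\ge1$.
\end{lemma}

\begin{proof}
Since $\sigma_i\ge\beta_a(1-p_i)$ and $y$ is bounded, $\dot p\ge(c_1A-C_1I)p$ for some $c_1,C_1>0$. Hence $p(t+t')\ge e^{-C_1t'}e^{c_1t'A}p(t)$, and $e^{c_1t'A}$ has positive entries for $t'>0$. Also $|p(t+1)|\le C|p(t)|$, because $|\dot p|\le C|p|$. This proves the claims on $p$. The claim on $y$ follows because $A$ has no zero row.
\end{proof}

To an initial state we attach the vector $\underline\sigma$ given by
\[
\underline\sigma_i=b+m\min\{z_i(0),0\}=\min\{b,\ \beta_0-(\beta_0-\beta_a)q_i(0)\}\ge\beta_a.
\]

\begin{lemma}\label{lem:finite}
Suppose $p(0)\ne0$ and $\int_0^\infty|p|\,dt<\infty$. Then the solution converges to a disease-free equilibrium, the limit $\sigma^\infty$ of $\sigma$ satisfies $\R(\sigma^\infty)\le1$, and $\R(\underline\sigma)<1$. If also $z(0)\ge0$, then $\R(\sigma^\infty)<1$ and $p$ decays exponentially.
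\end{lemma}

\begin{proof}
As $|\dot p|+|\dot z|\le C|p|$, the solution has a limit, which must be of the form $(p,z)=(0,z^\infty)$. By (\ref{pz2}) and Lemma \ref{lem:harnack},
\[
z_i^\infty=z_i(0)e^{-k\int_0^\infty y_i}+\int_0^\infty ky_i(t)p_i(t)e^{-k\int_t^\infty y_i}\,dt>\min\{z_i(0),0\}.
\]
Thus $\sigma^\infty>\underline\sigma$. Take $w$ from (\ref{perron}) for $\sigma^\infty$, and let $\phi=w^Tp>0$. Then
\begin{equation}\label{phi}
\dot\phi=(\R(\sigma^\infty)-1)\,w^TDp+\sum_iw_i(\sigma_i-\sigma_i^\infty)y_i,
\end{equation}
and the last sum is $o(\phi)$. Since $\phi\to0$, we get $\R(\underline\sigma)<\R(\sigma^\infty)\le1$. The decay is exponential if the last inequality is strict.

Let $z(0)\ge0$, so that $z^\infty>0$. For large $t$ we have $z_i>p_i$, so $z_i$ decreases to its limit and $\sigma_i-\sigma_i^\infty\ge-\beta_0p_i$. If $\R(\sigma^\infty)=1$, then (\ref{phi}) gives $\dot\phi\ge-C\phi^2$. Hence $\phi\ge c/t$ for large $t$, which contradicts integrability.
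\end{proof}

\subsection{Global Epidemic Die-Out}

\begin{theorem}\label{thm:dieout}
If $R_{eq}\le1$, every solution of (\ref{dp})--(\ref{dq}) converges to a disease-free equilibrium. Suppose in addition that $p(0)\ne0$ and $z(0)\ge0$. Then $p$ decays exponentially if $R_{eq}<1$, and $c/t\le|p(t)|\le C/t$ for $t\ge1$ if $R_{eq}=1$. The constants may depend on the solution.
\end{theorem}

\begin{proof}
States with $p=0$ are equilibria, so let $p(0)\ne0$. Take $w$ from (\ref{perron}) for $b$, and put $U=w^Tu$ and $\phi=w^Tp$. The function $U$ is bounded, and (\ref{balance}) gives
\[
\dot U=(R_{eq}-1)\,w^TDp-\sum_iw_ib\,p_iy_i.
\]
If $R_{eq}<1$, then $|p|$ is integrable and Lemma \ref{lem:finite} applies.

Let $R_{eq}=1$. By Lemma \ref{lem:harnack}, $\dot U\le-c\phi^2$ for $t\ge1$. So $\phi^2$ is integrable, and $\phi\to0$ because $\dot\phi$ is bounded. If $|p|$ is integrable, $z$ converges by Lemma \ref{lem:finite}. Otherwise $\int_0^\infty y_i=\infty$ for all $i$, and (\ref{pz2}) gives $z\to0$.

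It remains to find the rate when $R_{eq}=1$ and $z(0)\ge0$. Then $z\ge0$ and $U\ge\phi$ at all times. By Lemma \ref{lem:harnack}, for $t\ge1$,
\[
\dot\phi=\sum_iw_iy_i(mz_i-\beta_0p_i)\ge c_1\phi\,(U-\phi)-C_1\phi^2 .
\]
In particular $\phi\ge c/t$. Since $\dot U\le0$, we also have $\frac{d}{dt}\log(\phi/U)\ge c_1U-(c_1+C_1)\phi$. This is positive whenever $\phi/U<c_1/(c_1+C_1)$, so $\phi/U$ is bounded away from zero on $[1,\infty)$. Hence $\dot U\le-cU^2$, and $\phi\le U\le C/t$.
\end{proof}

\begin{remark}
For $q(0)=0$ the eventual decay is therefore exponential on both sides of the first threshold. What changes there is the size of the outbreak. If $R_{eq}<1<R_0$, the relations $\sigma_i^\infty\ge\beta_0(1-q_i^\infty)$ and $\R(\sigma^\infty)<1$ give $\max_iq_i^\infty>1-1/R_0$, however small the initial infection.
\end{remark}

\subsection{Convergence to the Endemic State}

For $R_{eq}>1$, let $E^*$ be the equilibrium $p=z=p^*$, with $p^*$ as in Proposition \ref{prop:LY}. By Lemma \ref{lem:harnack} and (\ref{pz1})--(\ref{pz2}), it is the only equilibrium with $p\ne0$. We measure the distance to it by
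\begin{equation}\label{V}
V=\max_i\max\Big\{\frac{|p_i-p_i^*|}{p_i^*},\ \frac{|z_i-p_i^*|}{\omega p_i^*}\Big\}.
\end{equation}

\begin{theorem}\label{thm:persist}
Let $R_{eq}>1$.
\begin{enumerate}
\item[(a)] $V$ is nonincreasing along every solution, and $E^*$ is locally exponentially stable. Every solution converges either to a disease-free equilibrium or, exponentially fast, to $E^*$.
\item[(b)] The limit is $E^*$ if $p(0)\ne0$ and $\R(\underline\sigma)\ge1$. This includes all solutions with $p(0)\ne0$ and $z(0)\ge0$.
\item[(c)] All solutions with $p(0)\ne0$ converge to $E^*$ if and only if $R_a\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $x=p^*$ in (\ref{dev}). By (\ref{sis}), $f_i=b(1-p_i^*)(A\hat p)_i$. Along a given solution, regard the factor $y_i(t)$ in front of the matrix in (\ref{dev}) as a known coefficient. Then $\xi=(\hat p_i,\hat z_i)_i$ solves a linear system $\dot\xi=M(t)\xi$ with $M(t)$ Metzler.

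Let $\zeta=(p_i^*,\omega p_i^*)_i$. In $M(t)\zeta$ the terms $b(1-p_i^*)(Ap^*)_i$ and $-\delta p_i^*$ cancel. So (\ref{omega}) gives $M(t)\zeta\le-\gamma(t)\zeta$, where $\gamma(t)=\min_i\mu y_i(t)$. Proposition \ref{prop:comp}, applied to $\pm\xi$ and $V(0)\zeta$, yields
\begin{equation}\label{contract}
V(t)\le V(0)\exp\Big(-\int_0^t\gamma\Big).
\end{equation}
On the invariant set $V\le1/2$ we have $p\ge p^*/2$. There $\gamma$ is bounded away from zero, and $V$ decays at a uniform exponential rate. If $\int_0^\infty|p|=\infty$, then $\int_0^\infty\gamma=\infty$ by Lemma \ref{lem:harnack}, so the solution enters this set. Otherwise it converges to a disease-free equilibrium by Lemma \ref{lem:finite}.

(b) If $\R(\underline\sigma)\ge1$, Lemma \ref{lem:finite} excludes $\int_0^\infty|p|<\infty$. If $z(0)\ge0$, then $\underline\sigma=b$.

(c) If $R_a\ge1$, part (b) applies to every solution with $p(0)\neq0$, because $\underline\sigma\ge\beta_a$. If $R_a<1$, choose $\epsilon>0$ with $\R(\beta_a+\epsilon\beta_0)<1$, and let $s_i=1-p_i-q_i$. As long as all $s_i\le\epsilon$, we have $\sigma\le\beta_a+\epsilon\beta_0$, and (\ref{perron}) gives $|p(t)|\le C|p(0)|e^{-ct}$. Since $\dot s_i\le\delta p_i$, we then have $s_i(t)\le s_i(0)+C'|p(0)|$. If all $s_i(0)<\epsilon/2$ and $C'|p(0)|<\epsilon/2$, no $s_i$ ever reaches $\epsilon$, and $p\to0$.
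\end{proof}

\begin{remark}
For $N=1$ the convergence statements are those of the planar phase portrait in \cite[Theorem 4.2]{JKS}. That result uses the Poincar\'e--Bendixson theorem, which is not available on a network.
\end{remark}

\subsection{Time-Varying Topologies}\label{sec:tv}

Time-varying weighted networks were proposed as an extension in \cite{SS}. For undirected networks the die-out condition carries over, since then $\|A\|=\rho(A)$.

\begin{proposition}
Let the nodes be identical, and let $A(t)$ be nonnegative and piecewise continuous with $b\|A(t)\|\le\delta$ for all $t$. Then $p(t)\to0$ for every solution.
\end{proposition}

\begin{proof}
Let $W=\|p\|^2+(m/k)\|z\|^2$. By (\ref{pz1})--(\ref{pz2}),
\[
\dot W=2b\sum_ip_i(1-p_i)y_i-2\delta\|p\|^2-2m\sum_iy_i(p_i-z_i)^2.
\]
The first term is at most $\delta\sum_ip_i^2(1-p_i)^2+b^2\|y\|^2/\delta\le2\delta\|p\|^2-\delta\sum_ip_i^3$. Hence $\sum_ip_i^3$ is integrable. Its derivative is bounded, so it tends to zero.
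\end{proof}

\section{Behavioral Study of the Markov Process}\label{sec:markov}

In this section the graph is simple and undirected with at least one edge, so $\rho\ge1$. The nodes are identical, and time is scaled so that $\delta=1$. The extinction time is $T=\inf\{t:P(t)=0\}$. Its mean is finite, because the chain is finite and extinction is possible from every state.

To compare graphs we fix the \emph{scaled rates}
\[
\theta=(\beta_0\rho,\ \beta_a\rho,\ \kappa\rho).
\]
They determine $R_0=\beta_0\rho$ and $R_{eq}=b\rho$, as well as $\Lambda$, $\omega$, $k/\kappa$ and $\mu\rho$. Constants may depend on $\theta$ and on the parameters named in each statement, but not on the graph.

The process can be built from independent Poisson clocks. Each node has a curing clock of rate $1$. Each ordered pair of neighbors has an alerting clock of rate $\kappa$ and a transmission clock of rate $\beta_0$, which act only while the first node is infected. A transmission to an alert node succeeds with probability $\beta_a/\beta_0$.

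\subsection{Die-Out on Every Graph}

\begin{theorem}\label{thm:upper}
Suppose $b(\rho-\frac12)<1$, which holds whenever $\tau\le\tau_c^2$. Put
\[
\Gamma=\frac{\Lambda+b/2}{1-b(\rho-\frac12)}.
\]
From every initial configuration, the expected total number of infections is at most $\Gamma N$, and
\[
\E T\le2(1+R_0)\,\Gamma\,\frac{N}{\log N}+\sqrt N.
\]
\end{theorem}

\begin{proof}
Let $h_i=\E\int_0^\infty P_i\,dt<\infty$. This equals the expected number of cures of $i$. Hence it is also the expected number of infections of $i$, counting an initial one.

The generator of the process maps $P_i$ and $Q_i$ to the right sides of (\ref{dp}) and (\ref{dq}) evaluated at $(P,Q)$. Since $u_i$ is affine in $(p_i,q_i)$, the generator maps $u_i(P,Q)$ to $b(1-P_i)Y_i-P_i$, as in (\ref{balance}). Dynkin's formula gives
\begin{equation}\label{dynkin}
-\Lambda\le b(Ah)_i-b\,\E\int_0^\infty P_iY_i\,dt-h_i.
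\end{equation}
At each infection of $i$ after time $0$, some neighbor of $i$ is infected. Both then stay infected for an exponential time of mean $1/2$, and these periods are disjoint for different infections of $i$. By the strong Markov property, $\E\int_0^\infty P_iY_i\,dt\ge(h_i-1)/2$. So (\ref{dynkin}) yields
\[
(1+b/2)h-bAh\le(\Lambda+b/2)\one.
\]
Multiply by $h^T$ and use $h^TAh\le\rho\|h\|^2$ and $|h|\le\sqrt N\|h\|$. This gives $\|h\|\le\Gamma\sqrt N$, and therefore $|h|\le\Gamma N$.

Now let $W(t)=\sum_i(1+\beta_0d_i)P_i(t)$. Then
\[
\E\int_0^\infty W\,dt=\one^T(I+\beta_0A)h\le(1+R_0)\Gamma N.
\]
Suppose that during $(t,t+1]$ the curing clock of every node infected at time $t$ rings, and none of the transmission clocks leaving these nodes does. Then $T\le t+1$. Given the state at time $t$, this event has probability
\[
\prod_{i:P_i(t)=1}(1-e^{-1})e^{-\beta_0d_i}\ge e^{-W(t)}.
\]
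Consequently, for every $L>0$ and all values of the rates,
\begin{equation}\label{small}
\int_0^\infty\Pr[0<W(t)\le L]\,dt\le e^L\int_0^\infty\Pr[t<T\le t+1]\,dt\le e^L.
\end{equation}
The expected time spent with $W>L$ is at most $(1+R_0)\Gamma N/L$. Taking $L=\frac12\log N$ completes the proof.
\end{proof}

\subsection{Slow Die-Out Between the Thresholds}

The order $N/\log N$ cannot be improved. Above the first threshold, an outbreak can travel as a wave through nodes that have not yet been alerted.

\begin{proposition}\label{prop:slow}
Let $R_0>1$. For all large $N$ there are a connected graph on $N$ nodes and an initial configuration without alert nodes such that $\E T\ge cN/\log N$.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1)$ and $\lambda>1$ with $\lambda^3(1+3\sqrt\eta)=R_0$. Let $n=\lceil C_*\log N\rceil$, with $C_*$ fixed below, and let $L=\lfloor N/n\rfloor$. Take disjoint cliques $\mathcal K_1,\dots,\mathcal K_L$ of size $n$, with subsets $\mathcal U_l\subset\mathcal K_l$ of size $\lceil\eta n\rceil$. For $l\ge2$, join every node of $\mathcal K_{l-1}$ to every node of $\mathcal U_l$. Attach the remaining nodes to $\mathcal K_L$ as a path. Initially $\mathcal K_1$ is infected and all other nodes are susceptible.

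The edges between cliques split, by the parity of $l$, into two families of disjoint complete bipartite graphs. Hence, for large $n$,
\[
n-1\le\rho\le n+1+2\sqrt{n\lceil\eta n\rceil}\le(1+3\sqrt\eta)n.
\]
So $\beta_0n\ge\lambda^3$, and $(\beta_0+\kappa)n$ is bounded.

We first show that the infection reaches $\mathcal K_L$, using a threshold construction in the manner of Sellke \cite{Sellke}. An initially susceptible node $j$ first changes state when $\int_0^tY_j$ reaches an exponential variable of rate $\beta_0+\kappa$. An independent coin makes it infected with probability $\beta_0/(\beta_0+\kappa)$, and alert otherwise. Let $\xi_j$ be the exponential variable in the first case and $\infty$ in the second. Let $\iota_j$ be the length of the first infectious period of $j$, drawn in advance. These variables are independent, and there is a constant $x_0\in(0,\frac12]$ such that
\[
\Pr[\xi_j<xn]=\frac{\beta_0}{\beta_0+\kappa}\big(1-e^{-(\beta_0+\kappa)nx}\big)\ge\lambda^2x\qquad(0\le x\le x_0).
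\]
Put $x_r=x_0\lambda^{-r}$, and fix $J$ with $\lambda^{-J}\le\eta$. Consider the inequality $\sum_{j\in\mathcal K_1}\iota_j\ge x_0n$ and, for $2\le l\le L$ and $1\le r\le J$, the inequalities
\begin{equation}\label{good}
\sum_{j\in\mathcal U_l}\iota_j1_{\{\xi_j<x_0n\}}\ge x_Jn,\qquad
\sum_{j\in\mathcal K_l}\iota_j1_{\{\xi_j<x_rn\}}\ge x_{r-1}n.
\end{equation}
In each of them the mean of the left side exceeds the right side by at least $cn$. By (\ref{lowertail}) each fails with probability at most $e^{-cn}$, with $c$ independent of $C_*$. For $C_*$ large, they all hold with probability tending to one.

Assume they do, and let $H_l=\sum_{j\in\mathcal K_l}\int_0^\infty P_j\,dt$. Then $H_1\ge x_0n$. A node $j\in\mathcal K_l$ that is never infected satisfies $\xi_j\ge\int_0^\infty Y_j\ge H_l$, and also $\xi_j\ge H_{l-1}$ if $j\in\mathcal U_l$. Suppose $H_{l-1}\ge x_0n$. Then every node counted in the first sum of (\ref{good}) is infected at some time, so $H_l\ge x_Jn$. In the same way $H_l\ge x_rn$ implies $H_l\ge x_{r-1}n$. Thus $H_l\ge x_0n$, and by induction $H_L>0$.

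It remains to bound the speed. To reach $\mathcal K_L$ by time $t$, the infection needs a walk of $L-1$ edges from $\mathcal K_1$ whose transmission clocks ring in order during $[0,t]$. All degrees are at most $3n$, so the expected number of such sequences of rings is at most $n(3n\beta_0t)^{L-1}/(L-1)!$. This tends to zero for $t=cL$ with $c$ small. Hence $\Pr[T\ge cL]\to1$.
\end{proof}

\subsection{Epidemic Persistence Above the Second Threshold}

The survival proof needs two lemmas. The Perron vector of a general graph may have very small entries, which random fluctuations would overwhelm. The first lemma replaces it by a vector with a uniform additive margin. Its proof averages over level sets, as in proofs of Cheeger-type inequalities.

\begin{lemma}\label{lem:core}
For $K\ge1$ and $\lambda\in(0,1)$ there is $\epsilon\in(0,1)$ with the following property. Every graph with $\Delta\le K\rho$ has a nonzero $x\in[0,1]^N$ such that
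\[
(Ax)_i\ge\lambda\rho\,(x_i+\epsilon)\quad\text{whenever }x_i>0.
\]
\end{lemma}

\begin{proof}
Let $M=\exp(2K/(1-\lambda))$ and $\epsilon=1/(2M)$. On $[0,1]^N$ define
\[
\Psi(x)=x^TAx-\lambda\rho\,(\|x\|^2+2\epsilon|x|).
\]
Let $v\ge0$ be a unit eigenvector for $\rho$. For $t>0$ put $x_i^t=v_i/t$ if $v_i\le t\le Mv_i$, and $x_i^t=0$ otherwise. Then
\[
\int_0^\infty(x_i^t)^2\,t\,dt=v_i^2\log M,\qquad\int_0^\infty x_i^t\,t\,dt=(M-1)v_i^2.
\]
Moreover
\[
\int_0^\infty x_i^tx_j^t\,t\,dt\ge v_iv_j\log M-\frac{v_i^2+v_j^2}{2}.
\]
This is trivial if $v_iv_j=0$. Otherwise the integral is at least $v_iv_j(\log M-|\log(v_i/v_j)|)$, and $|\log r|\le(r+1/r)/2$. Summing, and using $\sum_id_iv_i^2\le K\rho$, we get
\[
\int_0^\infty\Psi(x^t)\,t\,dt\ge\rho\big[(1-\lambda)\log M-K-2\lambda\epsilon(M-1)\big]>0.
\]
So the maximum of $\Psi$ is positive and is attained at some $x\ne0$. There $\partial\Psi/\partial x_i\ge0$ whenever $x_i>0$, which is the claim.
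\end{proof}

The second lemma is a finite-time mean-field approximation. Results of this kind are known \cite{SK,KR}, and the coupling is the usual one for propagation of chaos \cite{Sz}. We prove the form that we need.

\begin{lemma}\label{lem:approx}
Let $\Delta\le K\rho$ and $t_*,\eta>0$. Suppose the initial states of the nodes are independent, for example deterministic. Let $(p,q)$ solve (\ref{dp})--(\ref{dq}) with $(p,q)(0)=\E(P,Q)(0)$. Then
\[
\Pr\Big[\sup_{t\le t_*}\max_i|Y_i(t)-y_i(t)|>\eta\rho\Big]\le CNe^{-c\rho}.
\]
\end{lemma}

\begin{proof}
Let $\nu=1+(\beta_0+\kappa)K\rho$, which is a constant. Give each node $j$ a curing clock of rate $1$ and an exposure clock of rate $\nu-1$. Each exposure carries a uniform mark $(\chi,\psi)\in[0,K\rho]\times[0,\beta_0+\kappa]$, and is \emph{effective} if $\chi<Y_j(t-)$. An effective exposure infects a susceptible node if $\psi\le\beta_0$ and alerts it otherwise. It infects an alert node if $\psi\le\beta_a$. This constructs the SAIS process.

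Construct a second process $(\tilde P,\tilde Q)$ from the same initial states, clocks and marks, with $y_j(t)$ in place of $Y_j(t-)$. Its nodes are independent. Their marginals solve the linear forward equations with input $y_j$, so they equal $(p_j,q_j)$. Thus $\tilde Y_i=(A\tilde P)_i$ is a sum of independent indicators with mean $y_i\le K\rho$.

Put $g(t)=\eta\rho\,e^{8\nu(t-t_*)}$. Let $B_i(t)$ count the exposures of neighbors $j$ of $i$, at times $t'\le t$, with $|\chi-y_j(t')|\le g(t')$. This is a Poisson variable of mean at most $2\Delta(\beta_0+\kappa)\int_0^tg\le g(t)/4$. We claim that, outside an event of probability $CNe^{-c\rho}$,
\begin{equation}\label{conc}
|\tilde Y_i(t)-y_i(t)|\le\frac{g(0)}4,\qquad|B_i(t)-\E B_i(t)|\le\frac{g(0)}4\qquad\text{for all }i\text{ and }t\le t_*.
\end{equation}
To see this, divide $[0,t_*]$ into a bounded number of cells of length at most $g(0)/(32\nu K\rho)$. The number of rings at neighbors of $i$ in one cell is Poisson with mean at most $g(0)/32$. By the tail bound, outside an event of probability $CNe^{-c\rho}$, all these counts are at most $g(0)/16$, and both deviations in (\ref{conc}) are at most $g(0)/8$ at all cell endpoints. Within a cell, $\tilde Y_i$ and $B_i$ change by at most the number of rings, and their means by at most $g(0)/32$. This proves (\ref{conc}).

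Assume (\ref{conc}), and let $t_1=\inf\{t:\max_i|Y_i(t)-y_i(t)|>g(t)\}$. Suppose $t_1\le t_*$. Up to and including time $t_1$, an exposure of $j$ with $|\chi-y_j|>g$ is effective in both processes or in neither. So at most $B_i(t_1)$ neighbors of $i$ have different states in the two processes at time $t_1$. Hence, for all $i$,
\[
|Y_i(t_1)-y_i(t_1)|\le|\tilde Y_i(t_1)-y_i(t_1)|+B_i(t_1)\le\tfrac34g(t_1).
\]
By right-continuity this contradicts the definition of $t_1$. Since $g\le\eta\rho$ on $[0,t_*]$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\tau>\tau_c^2$, that is, $R_{eq}>1$. Let each node be initially infected with probability $\alpha\in(0,1]$, independently, and susceptible otherwise.
\begin{enumerate}
\item[(a)] For each $K\ge1$ there are $c,C>0$ such that, on every graph with $\Delta\le K\rho$,
\[
\Pr[T\le t]\le C(1+t)Ne^{-c\rho}\qquad(t\ge0).
\]
\item[(b)] There are $\epsilon_0,c,C>0$ such that, on every $d$-regular graph whose eigenvalues other than the top one (counted with multiplicity) have modulus at most $\epsilon_0d$,
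\[
\Pr[T\le t]\le C(1+t)e^{-cN}\qquad(t\ge0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\lambda\in(0,1)$ and $\alpha_0\in(0,\alpha]$ with $R_{eq}\lambda(1-2\alpha_0)\ge1$. Take $x$ and $\epsilon$ from Lemma \ref{lem:core}, and let $\mathcal S=\{i:x_i>0\}$. Put
\[
\pi_i=\alpha_0(x_i+\epsilon/2)\le2\alpha_0,\qquad\underline y_i=\lambda\rho\,\pi_i,\qquad\eta=\alpha_0\lambda\epsilon/4.
\]
For $i\in\mathcal S$ we then have
\begin{equation}\label{margin}
\alpha_0(Ax)_i\ge\underline y_i+2\eta\rho,\qquad\underline y_i\ge2\eta\rho,\qquad b(1-\pi_i)\underline y_i\ge\pi_i.
\end{equation}
Let $\mathcal C$ be the set of mean-field states with $p_i\ge\alpha_0x_i$ and $z_i\ge\alpha_0x_i$ for all $i\in\mathcal S$.

\emph{Step 1: $\mathcal C$ is forward invariant, and on it $y_i\ge\underline y_i+2\eta\rho$ for $i\in\mathcal S$.} The inequality follows from (\ref{margin}). For invariance, use (\ref{dev}) with reference vector $\alpha_0x$, and let $i\in\mathcal S$. We have $y_i\ge\alpha_0(Ax)_i-\sum_{j\in\mathcal S}a_{ij}\hat p_j$. Also $b(1-\alpha_0x_i)\alpha_0(Ax)_i\ge\alpha_0x_i$, by (\ref{margin}) and $\alpha_0x_i\le\pi_i$. Hence
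\[
f_i\le b(1-\alpha_0x_i)\sum_{j\in\mathcal S}a_{ij}\hat p_j.
\]
So $(\hat p_i,\hat z_i)_{i\in\mathcal S}$ satisfies a linear differential inequality with a Metzler matrix. By Proposition \ref{prop:comp} it stays nonpositive if it starts so.

\emph{Step 2: there is a constant $t_0>0$ such that any mean-field solution with $y_i\ge\underline y_i$ on $[0,t_0]$ for all $i\in\mathcal S$ lies in $\mathcal C$ at time $t_0$.} Use (\ref{dev}) with reference vector $\pi$, and fix $i\in\mathcal S$. By (\ref{margin}), $f_i\le0$ on $[0,t_0]$. Whatever the initial state, $\hat p_i(0)$ and $\hat z_i(0)$ are at most $k/\kappa$. Proposition \ref{prop:comp} and (\ref{omega}) give
\[
\max\{\hat p_i(t),\hat z_i(t)\}\le(k/\kappa)\,\omega\,e^{-2\eta\mu\rho t}\qquad(t\le t_0).
\]
Choose $t_0$ so that the right side is at most $\alpha_0\epsilon/2$ at $t=t_0$.

\emph{Step 3: overlapping time windows.} Let $G_n$ be the event that $Y_i\ge\underline y_i+\eta\rho$ on $[nt_0,(n+1)t_0]$ for all $i\in\mathcal S$. Start a mean-field solution at time $nt_0$ from the configuration of the process at that time, and call its exposure vector $y^{(n)}$. Let $F_n$ be the event that $\max_i|Y_i-y_i^{(n)}|\le\eta\rho$ on $[nt_0,(n+2)t_0]$. By the Markov property and Lemma \ref{lem:approx}, $\Pr[F_n^c]\le CNe^{-c\rho}$.

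On $G_n\cap F_n$ we have $y_i^{(n)}\ge\underline y_i$ on $[nt_0,(n+1)t_0]$ for $i\in\mathcal S$. By Steps 2 and 1, $y_i^{(n)}\ge\underline y_i+2\eta\rho$ from time $(n+1)t_0$ on. Using $F_n$ again, we obtain $G_n\cap F_n\subset G_{n+1}$.

The initial marginals $p=\alpha\one$, $z=\one$ lie in $\mathcal C$. So $\Pr[G_0^c]\le CNe^{-c\rho}$ by Step 1 and Lemma \ref{lem:approx}. It follows that $\Pr[G_n^c]\le C(n+1)Ne^{-c\rho}$. Since $G_n$ implies $T>(n+1)t_0$, part (a) is proved.

(b) Here $\rho=d$. Let $X=(\bar P,\bar Q)$ be the fractions of infected and alert nodes. Let $F$ be the vector field (\ref{dp})--(\ref{dq}) for a single node with $A=[d]$; it depends only on $\theta$. The spectral assumption says $\|A-(d/N)\one\one^T\|\le\epsilon_0d$. Hence every $0$--$1$ vector $\chi$ with average $\bar\chi$ satisfies
\[
|N^{-1}\chi^TAP-d\bar\chi\bar P|\le\epsilon_0d.
\]
Apply this to the indicators of the susceptible nodes and of the alert nodes. It shows that in every configuration the drift of $X$ is within $C\epsilon_0$ of $F(X)$.

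Let $V$ be the function (\ref{V}) for the one-node system. By Theorem \ref{thm:persist} and (\ref{contract}), there is $t_0$ such that the time-$t_0$ flow of $F$ maps both the set $\{V\le\frac12\}$ and the point $(p,q)=(\alpha,0)$ into $\{V\le\frac14\}$.

Each coordinate of $X$ makes jumps of size at most $1/N$ at total rate at most $CN$. By the exponential martingale inequality (see \cite{DN}), the martingale part of $X$ changes by more than $\epsilon_0$ within a given window $[nt_0,(n+1)t_0]$ with probability at most $Ce^{-cN}$, where $c$ depends on $\epsilon_0$. The event $|\bar P(0)-\alpha|>\epsilon_0$ obeys the same bound. Outside these events, Gronwall's inequality puts $X((n+1)t_0)$ within $C'\epsilon_0$ of the image of $X(nt_0)$ under the flow, or of the image of $(\alpha,0)$ if $n=0$. Here $C'$ does not depend on $\epsilon_0$.

Fix $\epsilon_0$ so small that such a displacement changes $V$ by at most $\frac14$. By induction, for $n\ge1$ we have $V(X(nt_0))\le\frac12$ with probability at least $1-Cne^{-cN}$. On that event $\bar P(nt_0)\ge p^*/2>0$, so $T>nt_0$.
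\end{proof}

\begin{remark}
Consider any sequence of graphs with $\Delta=O(\rho)$ and $\rho/\log N\to\infty$, with the initial condition of Theorem \ref{thm:lower}. Then $\E T=O(N/\log N)$ for $\tau<\tau_c^2$, while $\E T\ge e^{c\rho}$ exceeds every power of $N$ for $\tau>\tau_c^2$ and large $N$. Part (b) covers large complete graphs. It also covers, with high probability, random $d$-regular graphs of sufficiently large fixed degree, whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$ \cite{Fr}. Some largeness assumption on the degrees is needed: Theorem \ref{thm:upper} gives die-out for all $R_{eq}<\rho/(\rho-\frac12)$.
\end{remark}

\subsection{The Three Regimes}

\begin{theorem}\label{thm:three}
Fix the scaled rates $\theta$. Let $\mathcal T_N$ be the maximum of $\E T$ over all connected graphs on $N$ nodes and all initial configurations. As $N\to\infty$,
\[
\mathcal T_N=\begin{cases}
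\Theta(\log N)&\text{if }R_0<1\quad(\tau<\tau_c^1),\\
\Theta(N/\log N)&\text{if }R_{eq}<1<R_0\quad(\tau_c^1<\tau<\tau_c^2),\\
e^{\Theta(N)}&\text{if }R_{eq}>1\quad(\tau>\tau_c^2).
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $R_0<1$. The upper bound is the argument of \cite{GMT}. From $\frac{d}{dt}\E P\le(\beta_0A-I)\E P$ we get $\Pr[T>t]\le Ne^{-(1-R_0)t}$, so $\E T\le(1+\log N)/(1-R_0)$. If all nodes start infected, $T$ is at least the maximum of $N$ independent unit exponentials, so $\E T\ge\log N$.

Let $R_{eq}<1<R_0$. Then $\Gamma\le(\Lambda+\frac12)/(1-R_{eq})$ on every graph. The two bounds are Theorem \ref{thm:upper} and Proposition \ref{prop:slow}.

Let $R_{eq}>1$. The lower bound is Theorem \ref{thm:lower}(b) for the complete graph. Since $\sum_id_i\le\rho N$, the quantity $W$ in (\ref{small}) never exceeds $(1+R_0)N$. So (\ref{small}) gives $\E T\le e^{(1+R_0)N}$.
\end{proof}

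\section{Examples}\label{sec:ex}

Both examples use $\delta=1$, $\beta_0=0.03$ and $\kappa=0.05$, the rates simulated on a random graph in \cite{SS}. We take any connected undirected graph with $\rho=65$, close to the mean degree used there. Then $R_0=1.95$.

\begin{example}
Let $\beta_a=0.01$, so that $b=1/75$, $R_{eq}=13/15$ and $\Lambda=4/3$. By Theorem \ref{thm:dieout} the mean-field infection dies out from every initial state. In Theorem \ref{thm:upper}, $\Gamma=67/7$. So the exact process produces fewer than ten infections per node on average, from any initial configuration and for any size of the graph.
\end{example}

\begin{example}
For $\beta_a=0.02$ we have $R_a=1.3$, and every mean-field solution with $p(0)\ne0$ converges to $E^*$. For $\beta_a=0.015$ we have $R_{eq}=1.2$ and $R_a=0.975$. By Theorem \ref{thm:persist}(b), an outbreak converges to $E^*$ whenever all $q_i(0)\le38/39$. By the proof of part (c), a sufficiently small outbreak in an almost fully alert population dies out.
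\end{example}

\section{Conclusion}

The second threshold of the SAIS model, found in \cite{SS} by a local analysis, governs the global mean-field dynamics on every strongly connected network. It is also a threshold of the exact process on undirected graphs with identical nodes, where the worst-case mean extinction time changes from $\Theta(N/\log N)$ to $e^{\Theta(N)}$. We have not determined the order of $\mathcal T_N$ exactly at the thresholds. There Theorem \ref{thm:upper} gives only the upper bounds $O(N/\log N)$ at $\tau_c^1$ and $O(N^2/\log N)$ at $\tau_c^2$. Survival on graphs whose maximum degree far exceeds the spectral radius is also left open.

\begin{thebibliography}{99}

\bibitem{Funk} S. Funk, M. Salath\'e, and V. A. A. Jansen, ``Modelling the influence of human behaviour on the spread of infectious diseases: a review,'' \emph{J. R. Soc. Interface}, vol. 7, pp. 1247--1256, 2010.

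\bibitem{LY} A. Lajmanovich and J. A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol. 28, pp. 221--236, 1976.

\bibitem{VM} P. Van Mieghem, J. Omic, and R. Kooij, ``Virus spread in networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 17, pp. 1--14, 2009.

\bibitem{GMT} A. Ganesh, L. Massouli\'e, and D. Towsley, ``The effect of network topology on the spread of epidemics,'' in \emph{Proc. IEEE INFOCOM}, 2005, pp. 1455--1466.

\bibitem{SS} F. Darabi Sahneh and C. Scoglio, ``Epidemic spread in human networks,'' arXiv:1107.2464, 2011.

\bibitem{SCS} F. Darabi Sahneh, F. N. Chowdhury, and C. Scoglio, ``On the existence of a threshold for preventive behavioral responses to suppress epidemic spreading,'' \emph{Sci. Rep.}, vol. 2, art. 632, 2012.

\bibitem{PSS} V. M. Preciado, F. Darabi Sahneh, and C. Scoglio, ``A convex framework for optimal investment on disease awareness in social networks,'' arXiv:1308.3662, 2013.

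\bibitem{JKS} D. Juher, I. Z. Kiss, and J. Salda\~na, ``Analysis of an epidemic model with awareness decay on regular random networks,'' \emph{J. Theor. Biol.}, vol. 365, pp. 457--468, 2015; arXiv:1406.3075.

\bibitem{PL} R. Pagliara and N. E. Leonard, ``Adaptive susceptibility and heterogeneity in contagion models on networks,'' arXiv:1907.08829, 2019.

\bibitem{CSW} S. Chatterjee, D. Sivakoff, and M. Wascher, ``The effects of individual versus community-influenced isolation on SIS epidemic persistence on finite random graphs,'' arXiv:2512.06175, 2025.

\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Sellke} T. Sellke, ``On the asymptotic distribution of the size of a stochastic epidemic,'' \emph{J. Appl. Probab.}, vol. 20, pp. 390--394, 1983.

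\bibitem{SK} A. Sridhar and S. Kar, ``Mean-field approximations for stochastic population processes with heterogeneous interactions,'' \emph{SIAM J. Control Optim.}, vol. 61, 2023.

\bibitem{KR} D. Keliger and B. R\'ath, ``Concentration and mean field approximation results for Markov processes on large networks,'' arXiv:2408.16908, 2024.

\bibitem{Sz} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{Lecture Notes in Math.}, vol. 1464. Springer, 1991, pp. 165--251.

\bibitem{DN} R. W. R. Darling and J. R. Norris, ``Differential equation approximations for Markov chains,'' \emph{Probab. Surv.}, vol. 5, pp. 37--79, 2008.

\bibitem{Fr} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, no. 910, 2008.

\end{thebibliography}

\end{document}
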